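# Sharp Sample Path Regularity of Matérn Tensor Product Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes with Matérn tensor product covariance are natural priors for the solution of a partial differential equation (PDE), because their smoothness can be set separately in each variable. Existing theory identifies the Hölder exponents of the highest mixed derivative, up to an arbitrarily small loss. This paper determines the largest mixed difference of that derivative to within the order of its random fluctuations, for all smoothness parameters and uniformly over all step sizes. An exact almost sure modulus of continuity, with explicit constant, follows for the prior and for posteriors based on finitely many linear observations. Integer smoothness gives rise to a transition. The Bramson correction of the univariate process disappears when two or more variables are refined at comparable rates, and a single formula describes every intermediate case.

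**Keywords.** Gaussian extremes • Matérn covariance • mixed smoothness • modulus of continuity • probabilistic numerics

## 1 Introduction

A Bayesian numerical method for a PDE starts from a prior on a space of functions. Samples from the prior must be smooth enough for the differential operator to act on them, while any further smoothness is an assumption about the unknown solution. It is therefore useful to know exactly how regular the samples are.

Wang et al. (2021, Theorem 2) proved that a tensor product of Matérn covariances with half-integer parameters $\nu_i=\beta_i+\frac12$ has samples in $C^\beta$, the space of functions with continuous derivatives $\partial^\alpha$ for all $\alpha\le\beta$. Da Costa et al. (2023) treated general tensor products. Their results cover all $\nu_i>0$, and show that samples have every Hölder order below $\nu_i$, and none above it, in the $i$th variable. Hu and Lê (2013, Theorem 4.3) bounded the rectangular increments of general Gaussian fields from above, with an unspecified constant, and noted that their method gives no lower bound. For ordinary two-point increments, Lee and Zhang (2026) obtained moduli of exact order in a framework that allows the logarithmic factor typical of integer smoothness. They bound the constant but do not identify it.

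This paper gives a two-sided description at the finest scale on which a deterministic one is possible. Let $M(h)$ be the largest mixed difference, with steps $h=(h_1,\dots,h_d)$, of the highest derivative of a sample, measured in standard deviations. We exhibit an explicit function $\Lambda$ such that
$$
\mathbb P\big(|\tfrac12M(h)^2-\Lambda(h)|>x\big)\le Ce^{-cx}\qquad\text{for all } h \text{ and all } x\ge0,
$$
and we show that the remaining fluctuations are of order one. The leading term of $\Lambda$ yields the exact modulus of continuity, including its constant. The lower-order terms depend on the smoothness parameters and on the aspect ratio of $h$. The main difficulty arises when $d\ge2$ and some $\nu_i$ are integers, since the relevant covariance is then a product with logarithmic factors.

Section 2 introduces the setting and the approach. The results are stated in Section 3 and illustrated in Section 4, and Section 5 discusses what remains open. Proofs are in the Appendix.

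## 2 Methods

Section 2.1 defines the quantity to be estimated, Section 2.2 describes its correlation structure, and Section 2.3 explains how that structure is used.

### 2.1 Set-Up and Notation

**Definition 1** (Matérn Tensor Product). For $\nu,\rho,\sigma>0$, the Matérn covariance is
$$
K_\nu(t)=a\int_{\mathbb R}\frac{e^{\mathrm it\xi}\,d\xi}{(\rho^{-2}+\xi^2)^{\nu+1/2}},\qquad a=\frac{\sigma^2\,\Gamma(\nu+\frac12)}{\sqrt\pi\,\Gamma(\nu)\rho^{2\nu}} .
$$
Given parameters $(\nu_i,\rho_i,\sigma_i)$, with constants $a_i$, set $\Sigma(z,z')=\prod_{i=1}^dK_{\nu_i}(z_i-z_i')$.

Let $X\sim\mathcal{GP}(0,\Sigma)$ on $\mathbb R^d$. We study $X$ on $I=[0,1]^d$. Other bounded rectangles are obtained by rescaling the $\rho_i$, and a mean function can be subtracted. Write
$$
\nu_i=\beta_i+H_i,\qquad \beta_i\in\mathbb N_0,\quad H_i\in(0,1].
$$
The direction $i$ is *critical* if $H_i=1$, that is, if $\nu_i$ is an integer.

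Steps range over $\mathcal H=((0,\frac12]\cup\{1\})^d$. The operator $\Delta_h$ applies a forward difference of step $h_i$ in each direction with $h_i\le\frac12$. The value $h_i=1$ means that no difference is taken in direction $i$. Thus ordinary increments along an axis and full rectangular increments are both included.

**Definition 2** (Standardised Modulus). Let $\tau(h)^2=\operatorname{Var}\Delta_h\partial^\beta X(z)$, and set
$$
G_h=\frac{\Delta_h\partial^\beta X}{\tau(h)},\qquad M(h)=\max_z|G_h(z)|.
$$
The maximum is over those $z$ for which all points used by $\Delta_h$ lie in $I$.

Here we use the $C^\beta$ modification of $X$, whose existence is verified in Appendix A.7. Let $M^-(h)$ and $M^+(h)$ be the maxima of $|G_h|$ over $[0,\frac12]^d$ and $I$, so that $M^-\le M\le M^+$. The argument $h$ is often omitted.

Constants $c,C>0$ may change from line to line and depend only on $d$ and the covariance parameters. The same applies to constants implicit in $O(\cdot)$ and $\asymp$. In particular, they never depend on $h$.

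### 2.2 Finite Differences of the Prior

The field $G$ is stationary, with unit variance and correlation $r(t)=\prod_ir_i(t_i)$, where $r_i$ depends on $h_i$. Similarly $\tau(h)=\prod_i\tau_i(h_i)$. Put
$$
n_i=\log(e/h_i),\qquad N=\sum_{i=1}^dn_i,\qquad g(s)=\begin{cases}s^2\log(e/s),&s\le1,\\ \log(es),&s\ge1.\end{cases}
$$
The following estimates are proved in Appendix A.1.

**Lemma 1.** *As $h_i\to0$,*
$$
\tau_i(h_i)^2\sim\frac{2\pi a_i\,h_i^{2H_i}}{\Gamma(2H_i+1)\sin(\pi H_i)}\quad\text{if }H_i<1,\qquad \tau_i(h_i)^2\sim2a_ih_i^2\log\frac1{h_i}\quad\text{if }H_i=1. \tag{1}
$$
*Moreover, the following hold for $|t|\le1$.*

*(a) $1-r_i(t)\asymp\min(1,|t|/h_i)^{2H_i}$ if $H_i<1$, and $1-r_i(t)\asymp g(|t|/h_i)/n_i$ if $H_i=1$. For $|t|\le\frac12$ we also have $1-|r_i(t)|\asymp1-r_i(t)$.*

*(b) If $H_i<1$, then $|r_i(t)|\le C(h_i/|t|)^{2-2H_i}$.*

*(c) If $H_i=1$, then $|n_ir_i(t)+\log(|t|\vee h_i)|\le C_0$ for a constant $C_0$.*

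The maximum has size about $\sqrt{2N}$, so the appropriate resolution in direction $i$ is the distance at which $1-r_i$ has order $1/N$. This distance is
$$
\delta_i=\frac{h_i}{Q_i},\qquad Q_i=\begin{cases}N^{1/(2H_i)},&H_i<1,\\[2pt] \sqrt{(N/n_i)\log(eN/n_i)},&H_i=1.\end{cases}
$$
Let $\gamma=\min(1,2H_1,\dots,2H_d)$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *(a) We have $1-r_i(t)\le C(|t|/h_i)^\gamma$ for all $t$, and $N(1-r_i(t))\le C(|t|/\delta_i)^\gamma$ for $|t|\le\delta_i$.*

*(b) For each $A\ge1$ there are $\theta(A)>0$ and $C_A$ with the following property. Let $|t|\le\frac12$. Suppose either that $H_i<1$ and $|r_i(t)|\ge1/N$, or that $H_i=1$ and $n_i\le\theta(A)N$. Then*
$$
N(1-|r_i(t)|)\ge A\log(1+|t|/\delta_i)-C_A .
$$

### 2.3 Proposed Approach

Let $n_*$ be the largest $n_i$ among the critical directions, with $n_*=0$ if there are none, and let $m=1+N-n_*$. Our centring is
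$$
\Lambda(h)=\log\frac1{h_1\cdots h_d}+\sum_{i=1}^d\log Q_i-\frac12\log N+\log\frac mN . \tag{2}
$$
Thus $e^\Lambda=mN^{-3/2}\prod_i\delta_i^{-1}$ and $\Lambda=N+O(\log(eN))$. The first three terms of (2) are those one would obtain from $\prod_i\delta_i^{-1}$ independent Gaussian variables. The last term matters only when one critical direction accounts for almost all of $N$.

#### 2.3.1 Two Regimes

Fix $\epsilon=\min(\frac1{10},\theta(320d))$. Call $h$ *dominated* if $n_*>(1-\epsilon)N$, and *balanced* otherwise.

For balanced steps, a union bound gives the upper estimate. For the lower estimate we bound from below the probability that a given grid point is the location of a high maximum. These events are disjoint, and the fact that their probabilities sum to at most one yields the whole lower tail.

For dominated steps, we decompose $G$ into scales along the dominant direction and impose a barrier on the partial sums. The other directions raise the starting height of the barrier to order $m$. The probability of staying below it then has order $m/N$, which explains the last term of (2).

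#### 2.3.2 Relation to Earlier Work

The leading-order law for rectangular increments of the Brownian sheet goes back to Orey and Pruitt (1973), and moduli for the fractional Brownian sheet were studied by Wang (2007). When no direction is critical, (2) has the form familiar from the theory of Pickands (1969) and Piterbarg (1996). When $d=1$ and $\nu_1$ is an integer, $G$ is a log-correlated field, and (2) reduces to the correction of Bramson (1978). That correction was established for general log-correlated fields by Acosta (2014) and Ding et al. (2017). We claim no novelty for the form of the centring in these two cases.

The new content is the treatment of products with critical factors, together with uniformity over all steps. With two critical directions, the covariance behaves like $\log|t_1|\,\log|t_2|$, so the field is not log-correlated. It is closer in spirit to the non-hierarchical models of Bolthausen and Kistler (2006), which have a fixed number of scales. Kistler and Schmidt (2015) interpolated between the independent and Bramson corrections by varying the number of levels of a tree. Here the aspect ratio of $h$ plays that role.

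For dominated steps we adapt Bramson's barrier method and the comparison with a modified branching random walk due to Bramson and Zeitouni (2012). For balanced steps we rely on the Gaussian correlation inequality of Royen (2014).

## 3 Regularity of the Prior

Section 3.1 states the one-sided estimates. Section 3.2 combines them and draws consequences for sample paths.

### 3.1 Upper and Lower Estimates

The next three results are proved in Appendices A.4, A.5 and A.6, respectively.

**Proposition 1** (Upper Tail). *For all $h\in\mathcal H$ and $x\ge0$, $\ \mathbb P(\frac12(M^+)^2>\Lambda+x)\le Ce^{-cx}$.*

**Proposition 2** (Lower Tail, Balanced Steps). *For balanced $h$ and $x\ge0$, $\ \mathbb P(\frac12(M^-)^2<\Lambda-x)\le Ce^{-cx}$.*

**Proposition 3** (Lower Tail, Dominated Steps). *The bound of Proposition 2 also holds for dominated $h$.*

### 3.2 The Exact Modulus

We can now state the main result, whose proof is completed in Appendix A.7.

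**Theorem 1** (Sharp Regularity of the Matérn Tensor Product). *Let $d\ge1$ and $\nu\in(0,\infty)^d$. Then $X$ has a modification with samples in $C^\beta(I)$, and*
$$
\mathbb P\big(|\tfrac12M(h)^2-\Lambda(h)|>x\big)\le Ce^{-cx}\qquad\text{for all }h\in\mathcal H,\ x\ge0. \tag{3}
$$
*Furthermore, $\operatorname{Var}M(h)\asymp1/N$.*

The first assertion, for $H_1=\dots=H_d=\frac12$, is the theorem of Wang et al. (2021). The last assertion shows that $M^2$ fluctuates at order one, so the scale of the error in (3) cannot be improved.

Uniformity in $h$ allows all steps to be controlled on a single event, as shown in Appendix A.8.

**Corollary 1** (Exact Mixed Modulus of Continuity). *Almost surely, $\sup_{h\in\mathcal H}|M(h)^2-2N|/\log(eN)<\infty$. In particular, almost surely,*
$$
\lim_{h_1\cdots h_d\to0}\ \frac{\max_z|\Delta_h\partial^\beta X(z)|}{\tau_1(h_1)\cdots\tau_d(h_d)\sqrt{2\log(1/(h_1\cdots h_d))}}=1 . \tag{4}
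$$

The limit in (4) places no restriction on the aspect ratio, and some of the $h_i$ may stay fixed. It therefore settles the endpoint question for any proposed modulus. A positive function $w$ satisfies $\max_z|\Delta_h\partial^\beta X(z)|=O(w(h))$ almost surely, as $h_1\cdots h_d\to0$, if and only if $\tau(h)\sqrt N=O(w(h))$.

Exact conditioning produces a measure that is singular with respect to the prior. Nevertheless, the conclusions carry over to it, as shown in Appendix A.9.

**Corollary 2** (Posterior Samples). *Let $\mathcal L_1,\dots,\mathcal L_p$ be continuous linear functionals on $C^\beta(I)$ such that $(\mathcal L_jX)_j$ has nonsingular covariance. Let $y\in\mathbb R^p$, and let $U$ be the Gaussian process obtained by conditioning on $\mathcal L_jX=y_j$ for all $j$. Then (3) and Corollary 1 hold for $U$, with the same $\tau$ and $\Lambda$. The constant $C$ may depend on $p$, the functionals and $y$.*

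## 4 Worked Examples

We evaluate the formulae in three cases. The symbol $O_{\mathbb P}(1)$ denotes a term with uniformly exponential tails.

### 4.1 Half-Integer Smoothness

If all $H_i=\frac12$, then $Q_i=N$ and $m\asymp N$. Hence, as $h_1\cdots h_d\to0$,
$$
M(h)^2=2\log\frac1{h_1\cdots h_d}+(2d-1)\log\log\frac1{h_1\cdots h_d}+O_{\mathbb P}(1).
$$
The default prior of Wang et al. (2021) has $\nu=(\frac32,\frac52)$. By their Lemma 1, the output $U$ of their solver is a posterior of the kind in Corollary 2. Therefore, almost surely as $h_1,h_2\to0$,
$$
\max|\Delta_h\partial_t\partial_x^2U|\sim\sigma_1\sigma_2\Big(\frac{128}{3\rho_1^3\rho_2^5}\,h_1h_2\log\frac1{h_1h_2}\Big)^{1/2}.
$$

### 4.2 Integer Smoothness with Equal Steps

Let all $\nu_i$ be integers and $h_i=e^{-L}$. By (4), the largest mixed difference is asymptotic to $(2d\prod_i2a_i)^{1/2}e^{-dL}L^{(d+1)/2}$. At the next order,
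$$
M(h)^2=\begin{cases}2L-3\log L+O_{\mathbb P}(1),&d=1,\\ 2dL-\log L+O_{\mathbb P}(1),&d\ge2.\end{cases}
$$
Each factor on its own has Bramson's coefficient $3$, whereas the tensor product has the coefficient $1$ of independent variables.

### 4.3 Integer Smoothness with Unequal Steps

Let $d=2$, with $\nu_1,\nu_2$ integers, and take $h=(e^{-L},e^{-L^\vartheta})$ for a fixed $\vartheta\in[0,1)$. Then $m\asymp L^\vartheta$, $Q_1\asymp1$ and $Q_2^2\asymp L^{1-\vartheta}\log L$, so
$$
M(h)^2=2(L+L^\vartheta)-(2-\vartheta)\log L+\log\log L+O_{\mathbb P}(1).
$$
The logarithmic coefficient varies continuously with the shape of the rectangle, and an additional iterated logarithm appears.

## 5 Conclusion

This paper determined the mixed modulus of continuity of a Matérn tensor product up to the order of its random fluctuations, for all smoothness parameters and all steps. The same description applies to the posteriors used in Bayesian PDE solvers.

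Two questions are left open. First, we do not prove that $\frac12M^2-\Lambda$ converges in distribution along suitable sequences of steps. Second, Corollary 2 concerns a fixed dataset. It would be useful to know the scale below which (4) becomes visible when the number of observations grows.

## A Appendix

We use the following standard facts about centred Gaussian fields. The first four can be found in Adler and Taylor (2007, Chapters 1–2).

* **Dudley.** $\mathbb E\sup W\le C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the covering number in the $L^2$ metric.
* **Borell–TIS.** $\mathbb P(\sup W>\mathbb E\sup W+x)\le\exp(-x^2/(2\sup\operatorname{Var}W))$.
* **Sudakov–Fernique**, applied against independent variables. If $\mathbb E(W_s-W_t)^2\le2v$ on a finite set $\mathcal S$, then $\mathbb E\max W\le\sqrt{2v\log|\mathcal S|}$.
* **Slepian.** With variances fixed, decreasing the covariances stochastically increases the maximum.
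* **Anderson (1955).** If $E$ is symmetric and convex and $W'$ is independent of $W$, then $\mathbb P(W+W'\in E)\le\mathbb P(W\in E)$.
* **Royen (2014).** If $E,E'$ are closed, symmetric and convex, then $\mathbb P(W\in E\cap E')\ge\mathbb P(W\in E)\,\mathbb P(W\in E')$.

Suppose that $W$ is continuous on a box with sides $b_i$, vanishes at one point, and satisfies $\mathbb E(W(z)-W(z'))^2\le C\sum_i(|z_i-z_i'|/b_i)^\gamma$. The first two facts then give
$$
\mathbb Ee^{s\sup|W|}\le Ce^{Cs^2},\qquad s\ge0. \tag{5}
$$
We also use $1-\prod_ip_i\le\sum_i(1-p_i)$ for $p_i\in[-1,1]$. The standard Gaussian tail function is denoted by $\Psi$.

In proving Propositions 1–3 we may assume that $N$ exceeds any fixed constant. Indeed, if $N$ is bounded then so is $\Lambda$, and $M^+$ is uniformly sub-Gaussian by Lemma 2(a) and (5). In Propositions 2 and 3 it also suffices to treat $C\le x\le cN$, because the event in question decreases with $x$ and is empty for $x\ge2N$.

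### A.1 Proof of Lemma 1

We omit the index $i$. The $\beta$th derivative of the univariate process has covariance $R=(-1)^\beta K_\nu^{(2\beta)}$ and spectral density $f(\xi)=a\xi^{2\beta}(\rho^{-2}+\xi^2)^{-\nu-1/2}$. We have $f(\xi)\le a|\xi|^{-1-2H}$, and the ratio of the two sides is $1+O(\xi^{-2})$. Set
$$
v(h)=4\int\sin^2(h\xi/2)f(\xi)\,d\xi,
$$
so that $\tau(h)^2=v(h)$ for $h\le\frac12$.

If $H<1$, then (1) follows from dominated convergence and the identity
$$
\int_{\mathbb R}4\sin^2(s/2)|s|^{-1-2H}ds=\frac{2\pi}{\Gamma(2H+1)\sin(\pi H)}.
$$
If $H=1$, then $4\sin^2(s/2)=s^2+O(s^4)$ gives
$$
4\int_{|\xi|\le Y}\sin^2(h\xi/2)f(\xi)\,d\xi=2ah^2(\log Y+O(1)),\qquad1\le Y\le1/h. \tag{6}
$$
The range $|\xi|>1/h$ contributes $O(h^2)$. Hence $v(h)=2ah^2(\log(e/h)+O(1))$, which proves (1). On $(0,1]$ we therefore have $v(s)\asymp s^{2H}$ if $H<1$, and $v(s)\asymp g(s)$ if $H=1$.

*(a)* For $h=1$, use $1-r(t)=v(|t|)/(2R(0))$. Otherwise let $p=|t|\wedge h$ and $q=|t|\vee h$, so that
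$$
v(h)(1-r(t))=8\int\sin^2(p\xi/2)\sin^2(q\xi/2)f(\xi)\,d\xi .
$$
Split the integral at $|\xi|=1/q$ and $|\xi|=1/p$, and use $\sin^2s\le\min(1,s^2)$. This bounds it by $Cp^{2H}$ if $H<1$, and by $Cp^2\log(eq/p)$ if $H=1$. The range $1/(2q)\le\xi\le1/p$ alone contributes at least
$$
cp^2q^{2H-2}\int_{1/2}^{q/p}\sin^2(s/2)\,s^{1-2H}ds,
$$
which has the same order. Dividing by $v(h)$ proves the estimates for $1-r$.

These estimates imply $1-r(2t)\ge c(1-r(t))$ for $|t|\le\frac12$. Also $1-r(2t)\le4(1+r(t))$, because $1-\cos2s\le4(1+\cos s)$. Hence $1+r(t)\ge c(1-r(t))$, which proves the claim about $1-|r|$.

*(b), (c)* Both are trivial for $h=1$. The series for the modified Bessel function expresses $K_\nu(t)$ as $P_1(t^2)+|t|^{2\nu}P_2(t^2)$ with $P_1,P_2$ entire. When $\nu$ is an integer, the second term has an additional factor $\log|t|$ (Stein, 1999, Chapter 2). So, for $0<|t|\le2$, we have $|R''(t)|\le C|t|^{2H-2}$ if $H<1$, and $R''(t)=b\log|t|+O(1)$ for a constant $b$ if $H=1$. Now
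$$
v(h)r(t)=2R(t)-R(t+h)-R(t-h)=-\int_{-h}^h(h-|s|)R''(t+s)\,ds,
$$
where the last equality holds for $|t|\ge2h$, and for all $t$ when $H=1$. This gives (b), which is trivial for $|t|<2h$.

When $H=1$ it gives $v(h)r(t)=-bh^2\log(|t|\vee h)+O(h^2)$. Taking $t=0$ identifies $b=2a$. Since $2ah^2n/v(h)=1+O(1/n)$, (c) follows. ∎

### A.2 Proof of Lemma 2

For a critical direction put $\varkappa=N/n_i$, and note that $\varkappa\,g(1/Q_i)\asymp1$. The function $g(s)/s$ increases on $(0,1]$ and is at most $1$ everywhere. Part (a) follows from these facts and Lemma 1(a), its first bound being trivial for $|t|>h_i$.

For (b), let $s=|t|/\delta_i$ and $D=N(1-|r_i(t)|)$. The case $s\le1$ is trivial. If $1\le s\le Q_i$, the same facts give $D\ge cs^\gamma$, which suffices.

Now let $s>Q_i$. If $H_i<1$, then $D\ge cN$. The assumption $|r_i(t)|\ge1/N$ and Lemma 1(b) force $s\le CN^C$, so $D\ge cs^c$. If $H_i=1$, then $D\ge c\varkappa\log(es/Q_i)$, while
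$$
\log(1+s)\le\log(es/Q_i)\log(eQ_i)\le C\sqrt\varkappa\,\log(es/Q_i).
$$
Thus $D\ge c\sqrt\varkappa\log(1+s)$, and we may take $\theta(A)=(c/A)^2$. ∎

### A.3 Preliminaries for Dominated Steps

We need a ballot estimate of the type introduced by Bramson (1978), for which we include a proof. For an integer $n\ge1$, let
$$
\psi_n(s)=(1+\min(s,n-s))^{1/4}-1,\qquad0\le s\le n.
$$

**Lemma 3.** *Let $V$ be a Brownian bridge of duration $n$ from $p\ge0$ to $q\ge0$. Then*
$$
\mathbb P(V\ge\psi_n\text{ on }[0,n])\ge c\min\Big(1,\frac{pq}n\Big),\qquad
\mathbb P(V_l\ge-\psi_n(l),\ l=0,\dots,n)\le\frac{C(1+p)(1+q)}n .
$$

**Proof.** First let $p,q>0$, and recall that $\mathbb P(V\ge0)=1-e^{-2pq/n}$. Let $\ell$ be the mean of $V$, and let $\omega=-\psi_n''$, a positive measure on $(0,n)$. Both $\int(\psi_n')^2$ and $\int\sqrt{\min(s,n-s)}\,d\omega(s)$ are bounded uniformly in $n$. The Cameron–Martin formula gives
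$$
\frac{\mathbb P(V\ge\vartheta\psi_n)}{\mathbb P(V\ge0)}=\mathbb E\Big[\exp\Big(-\vartheta\int(V-\ell)\,d\omega-\frac{\vartheta^2}2\int(\psi_n')^2\Big)\,\Big|\,V\ge0\Big].
$$
Conditioned to be nonnegative, $V$ is a three-dimensional Bessel bridge. It is thus the norm of a Brownian bridge in $\mathbb R^3$ from a point of norm $p$ to a random point of norm $q$. Consequently $V-\ell\le|\mathbf b|$, where $\mathbf b$ is a bridge in $\mathbb R^3$ from $0$ to $0$.

By Jensen's inequality and the bound on $\omega$, each exponential moment of $\int|\mathbf b|\,d\omega$ is bounded uniformly in $n$. The displayed ratio is therefore at most $C$ for $\vartheta=-2$. By Jensen's inequality again, it is at least $c$ for $\vartheta=1$, which proves the first claim.

For the second claim, write $V$ between consecutive integers as a linear interpolation plus independent standard bridges. The probability that the bridge on $[l,l+1]$ stays above $-1-\psi_n(l)$ for every $l$ is
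$$
\prod_l\big(1-e^{-2(1+\psi_n(l))^2}\big)\ge c.
$$
Hence the probability to be bounded is at most $C\,\mathbb P(V+2\ge-2\psi_n)$. Apply the case $\vartheta=-2$ to $V+2$. ∎

When $h$ is dominated, relabel the directions so that direction $1$ is critical and $n_1=n_*$. Then $Q_1\asymp1$ and $m=1+\sum_{i\ge2}n_i\le1+N/10$. Write
$$
t=(t_1,t'),\qquad r'(t')=\prod_{i\ge2}r_i(t_i),\qquad Q'=\prod_{i\ge2}Q_i,\qquad\varpi=Q'mN^{-3/2},
$$
with empty products equal to $1$. For an integer $n\in[N/2,N]$, define $\lambda>0$ by
$$
\tfrac12\lambda^2n=n+m+\log\varpi=\Lambda-(n_1-n)+O(1). \tag{7}
$$
Since $|\log\varpi|\le C\log n$, we have $1\le\lambda^2\le3$ for large $N$. Since $(\log s)/s$ decreases for $s\ge e$, we also have
$$
\varpi^{\pm j/n}\le C(1+j)^C,\qquad0\le j\le n. \tag{8}
$$

### A.4 Proof of Proposition 1

*Step 1: a union bound.* Cover $I$ by at most $C\prod_i\delta_i^{-1}$ boxes with sides at most $\delta_i$. On a box with corner $z$, the field $W=G-r(\cdot-z)G(z)$ is independent of $G(z)$. By Lemma 2(a), $\sqrt NW$ satisfies (5).

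The Gaussian hazard rate is increasing and is at most $u+1$ at $u\ge0$. Hence $\Psi(u-s)\le\Psi(u)e^{(u+1)s}$ for $s\ge0$. With $\frac12u^2=\Lambda+x$, the probability that $|G|$ exceeds $u$ on the box is at most
$$
2\,\mathbb E\Psi(u-\sup|W|)\le C\Psi(u)e^{C(u+1)^2/N}\le CN^{-1/2}e^{-\Lambda-x+Cx/N}.
$$
Summing over boxes gives $\mathbb P(M^+>u)\le C(N/m)e^{-x/2}$ for large $N$. This proves the proposition for balanced $h$, where $m\ge\epsilon N$. It also proves it for all $h$ when $x\ge N$.

*Step 2: decomposition into scales.* Let $h$ be dominated and take $n=\lfloor n_1\rfloor$ in (7). Choose $0=\xi_0<\dots<\xi_n=\infty$ so that the spectral measure of $nr_1$ gives mass one to each band $\xi_{l-1}<|\xi|\le\xi_l$. Let $\kappa_l$ be the correlation function of the $l$th band. We claim that
$$
1-\kappa_l(t)\le Ce^l|t|,\qquad|t|\le1. \tag{9}
$$
For $l\le n-C$, (6) gives $\xi_l\le Ce^l$, and (9) follows. For the remaining $l$, use $1-\kappa_l\le n(1-r_1)\le C|t|/h_1$.

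Thus $\sqrt n\,G$ has the law of a sum of $n$ independent continuous fields with covariances $\kappa_l(t_1)r'(t')$. Let $\Phi_k$ be the sum of the first $k$ of them, and put $\bar\Phi_k=\Phi_k-\lambda k$. For $y\ge1$, define the barrier
$$
b_k=y+\frac m\lambda\Big(1-\frac kn\Big)+\psi_n(k).
$$
Let $E_k$ be the event that $k$ is the first index with $\max_I\bar\Phi_k>b_k$.

*Step 3: one box.* Cover $I$ by boxes with side at most $e^{-k}$ in direction $1$. In direction $i\ge2$, use side at most $h_ik^{-1/\gamma}$ if $k<n/2$, and at most $\delta_i$ if $k\ge n/2$. The number of boxes needed is at most $Ck^Ce^{k+m}$ in the first case and $CQ'e^{k+m}$ in the second.

Fix a box with corner $z$, and let $\zeta_l=\Phi_l(z)-\Phi_{l-1}(z)$. Regression on these independent standard Gaussian variables gives
$$
\Phi_k(z+t)=\sum_{l\le k}\kappa_l(t_1)r'(t')\zeta_l+W(t),
$$
with $W$ independent of $(\zeta_l)$. By (9) and Lemma 2(a), $W$ satisfies (5), and on the box
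$$
0\le1-\kappa_lr'\le w_l:=C(e^{l-k}+1/k).
$$
Hence $\sup\Phi_k\le\Phi_k(z)+\sum_lw_l|\zeta_l|+\sup W$, where $w:=\sum_lw_l\le C$.

Let $\mathcal B=\{\bar\Phi_l(z)\le b_l\text{ for all }l<k\}$, which contains $E_k$. Apply the exponential Markov inequality with parameter $\lambda+1$, integrate out $W$, and use Jensen's inequality with weights $w_l/w$. This gives
$$
\mathbb P(\mathcal B,\ \sup\bar\Phi_k>b_k)\le C\max_{l\le k,\ \pm}\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{(\lambda+1)(\bar\Phi_k(z)-b_k\pm w\zeta_l)}\big].
$$
Tilt the measure by $\exp(\lambda\Phi_k(z)\pm(\lambda+1)w\zeta_l)$, whose expectation is at most $Ce^{\lambda^2k/2}$. Under the new measure, $\bar\Phi_\cdot(z)$ is a standard Gaussian random walk $S$ plus a bounded shift. The probability is therefore at most
$$
Ce^{-\lambda^2k/2-\lambda b_k}J_k,\qquad J_k=\mathbb E\big[e^{S_k-b_k};\ S_l\le b_l+C\text{ for all }l<k\big].
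$$

*Step 4: summation.* Since $|b_k-b_{k-1}|\le C$, integrating out the last step replaces $e^{S_k-b_k}$ by at most $Ce^{S_{k-1}-b_{k-1}}$. In particular $J_k\le C$.

For $k\ge n/2$, condition on $s=b_{k-1}+C-S_{k-1}\ge0$, whose density is at most $Cn^{-1/2}$. Subadditivity of $(1+\cdot)^{1/4}-1$ gives $\psi_n(l)\le\psi_{k-1}(l)+\psi_n(k-1)$ for $l\le k-1$. So Lemma 3 applies, with $q=s$ and $p\le C(y+m+\psi_n(k))$. Integrating $(1+s)e^{-s}$ gives
$$
J_k\le C(y+m+\psi_n(k))\,n^{-3/2}.
$$
By (7), $e^{-\lambda^2k/2-\lambda b_k}=e^{-k-m}\varpi^{-k/n}e^{-\lambda y-\lambda\psi_n(k)}$. Multiply by the number of boxes and use (8). When $k\ge n/2$, also use $Q'\varpi^{-1}=N^{3/2}/m$. In both cases we obtain
$$
\mathbb P(E_k)\le Cy\,e^{-y}\,(1+\min(k,n-k))^Ce^{-\psi_n(k)}.
$$
Summing over $k$ and using symmetry gives $\mathbb P(\sqrt n\,M^+>\lambda n+y)\le Cye^{-y}$. For $1\le y\le N$, (7) gives $(\lambda n+y)^2/(2n)\le\Lambda+Cy$. This covers the remaining range $x\le N$. ∎

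### A.5 Proof of Proposition 2

Let $1\le x\le c_2N$ and $\frac12u^2=\Lambda-x$, so that $u^2\le3N$. Consider the grid $T=\prod_i(L\delta_i\mathbb Z\cap[0,\frac12])$. The small constant $c_2$ and the large integer $L$ are chosen below. Constants in Steps 1 and 2 do not depend on $L$.

Fix $z\in T$. For nonzero $t\in T-z$, put
$$
W_t=G(z+t)-r(t)G(z),\qquad k_i=\lfloor-\log(|t_i|\vee h_i)\rfloor,\qquad k=\sum_ik_i .
$$
Say that $t$ *fails* if $|W_t|>(1-|r(t)|)u$.

Because $h$ is balanced, either some non-critical direction has $n_i\ge\epsilon N/d$, or two critical directions do. Lemma 1 gives $|r_i|\le Ce^{-c(n_i-k_i)}$ in a non-critical direction, and $|r_i|\le C(1+k_i)/n_i$ in a critical one. In either case there is a constant $C_1\ge1$ with
$$
|r(t)|\le C_1(1+k)^2/N^2. \tag{10}
$$
In the non-critical case this is seen by considering $k_i\le n_i/2$ and $k_i>n_i/2$ separately. Set $\eta=1/(12C_1)$.

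Steps 1 and 2 show that, with probability at least $\frac12$, no $t$ with $|r(t)|>x/N$ fails.

*Step 1: points with $|r(t)|>x/N$ and $k\le\eta N$.* For large $N$, (10) gives $1+k\ge c\sqrt{xN}$ and $u^2|r(t)|\le(1+k)/2$. Since $\operatorname{Var}W_t=1-r(t)^2$, such a point fails with probability at most
$$
2\exp\Big(-\frac{u^2}2\cdot\frac{1-|r(t)|}{1+|r(t)|}\Big)\le2e^{-u^2/2+u^2|r(t)|}\le Ce^{-u^2/2+k/2}.
$$
At most $C(1+k)^de^{-k}\prod_i\delta_i^{-1}$ points have a given value of $k$. The total failure probability is therefore at most $CN^{3/2}e^{x-c\sqrt{xN}}$. This is below $\frac14$ if $c_2$ is small and $N$ is large.

*Step 2: points with $|r(t)|>x/N$ and $k>\eta N$.* Set
$$
\varsigma=\epsilon\eta,\qquad c_1=\varsigma^2/1024,\qquad A=4d/c_1 .
$$
Let $\mathcal J$ be the set of critical directions with $n_i>\theta(A)N$. For these directions $Q_i\le C$.

Divide the points into classes by fixing $k_i$ for $i\in\mathcal J$ and $t_i$ for $i\notin\mathcal J$. For a nonempty class $\mathcal S$, define
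$$
p=\prod_{i\in\mathcal J}\frac{k_i}{n_i},\qquad s=\frac1N\sum_{i\in\mathcal J}(n_i-k_i),\qquad D=N\Big(1-p\prod_{i\notin\mathcal J}|r_i(t_i)|\Big).
$$
Then $|\mathcal S|\le Ce^{sN}$ and $s\le1-\eta$. The weights $n_i/N$, $i\in\mathcal J$, are at most $1-\epsilon$ and sum to at most one. The weighted arithmetic–geometric mean inequality therefore gives
$$
1-s\ge\prod_{i\in\mathcal J}(k_i/n_i)^{n_i/N}\ge p^{1-\epsilon}.
$$
Hence $p\le(1-s)^{1+\epsilon}\le(1-s)(1-\epsilon s)$, and so $1-p\ge(1+\varsigma)s$. This yields the key entropy bound
$$
\log|\mathcal S|\le\frac D{1+\varsigma}+C. \tag{11}
$$

By Lemma 1(c), $N(1-|r(t)|)=D+O(1)$ on $\mathcal S$. Two points $t,\tilde t\in\mathcal S$ agree outside $\mathcal J$, and satisfy $|t_i-\tilde t_i|\le2e^{-k_i}$ for $i\in\mathcal J$. So Lemma 1(c) also gives $r(t-\tilde t)\ge p-C/N$. Consequently both $\mathbb E(W_t-W_{\tilde t})^2$ and $\operatorname{Var}W_t$ are at most $2(D+C)/N$. By the Sudakov–Fernique inequality and (11),
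$$
\mathbb E\max_{\mathcal S}W\le\sqrt{2/N}\,(1-\varsigma/4)(D+C).
$$
If $c_2$ is small and $N$ is large, then $u\ge(1-\varsigma/8)\sqrt{2N}$. Once $D$ exceeds a constant, each threshold $(1-|r(t)|)u$ exceeds this expectation by at least $\sqrt{2/N}\,\varsigma D/16$, and each variance is at most $4D/N$. The Borell–TIS inequality then gives
$$
\mathbb P(\text{some }t\in\mathcal S\text{ fails})\le2e^{-c_1D}. \tag{12}
$$

It remains to sum over classes. By the definition of $D$ and Lemma 2(b),
$$
D\ge n_i-k_i\quad(i\in\mathcal J),\qquad D\ge A\log(1+|t_i|/\delta_i)-C\quad(i\notin\mathcal J).
$$
Averaging these $d$ bounds shows that $\sum_{\mathcal S}e^{-c_1D/2}\le C$, because $c_1A/(2d)=2$. Every nonzero $t$ has $|t_i|\ge L\delta_i$ for some $i$, so the same bounds give $D\ge\log L-C$. For a large fixed $L$, (12) therefore applies to every class, and the total failure probability is at most $CL^{-c_1/2}\le\frac14$.

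*Step 3: the remaining points.* Let $P=\mathbb P(M^-\le(1-x/N)u)$. When $|r(t)|\le x/N$, the threshold for failure is at least $(1-x/N)u$. By Anderson's inequality, none of these points fails with probability at least $P$. Royen's inequality, together with Steps 1 and 2, shows that no point fails with probability at least $P/2$.

Let $E_z$ be the event that $|G(z)|>u$ and no point fails. Since $W$ is independent of $G(z)$, we have $\mathbb P(E_z)\ge\Psi(u)P$. By Lemma 1(a), $|r(t)|<1$ for nonzero $t\in T-z$. So on $E_z$,
$$
|G(z+t)|\le|r(t)||G(z)|+(1-|r(t)|)u<|G(z)| .
$$
The events $E_z$, $z\in T$, are thus disjoint, and
$$
P\le\frac1{|T|\,\Psi(u)}\le C\sqrt N\,e^{\Lambda-x}\prod_i\delta_i=C\frac mNe^{-x}\le Ce^{-x}.
$$
Since $\frac12(1-x/N)^2u^2\ge\Lambda-4x$, the proposition follows. ∎

### A.6 Proof of Proposition 3

We first analyse an auxiliary field and then compare it with $G$. Fix any integer $n\in[N/2,N]$, with $\lambda$ as in (7), and let
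$$
T=(e^{-n}\mathbb Z\cap[0,\tfrac12])\times\prod_{i\ge2}(\delta_i\mathbb Z\cap[0,\tfrac12]).
$$
Then $|T|\asymp e^{n+m}Q'$, so
$$
|T|\,e^{-\lambda^2n/2}\,mn^{-3/2}\asymp1. \tag{13}
$$
Let $(\Phi_s(z))_{s\le n}$, $z\in T$, be jointly Gaussian standard Brownian motions with covariations
$$
d\langle\Phi(z),\Phi(z+t)\rangle_s=\kappa(s)\,r'(t')\,ds,\qquad\kappa(s)=(1-e^s|t_1|)_+ .
$$
They exist because the triangular kernel is positive definite. Put $\bar\Phi_s=\Phi_s-\lambda s$ and $\ell(s)=1+\frac m{40}(1-s/n)$, and define
$$
E_z=\{\bar\Phi_s(z)\le\ell(s)-\psi_n(s)\text{ for all }s\le n,\ \ \bar\Phi_n(z)\in[-1,0]\},\qquad Z=\sum_{z\in T}\mathbf 1_{E_z}.
$$
Steps 1–4 show that $\mathbb P(Z\ge1)\ge c$.

*Step 1: single paths.* Girsanov's theorem and Lemma 3 give $\mathbb P(E_z)\ge ce^{-\lambda^2n/2}n^{-1/2}(m/n)$. Hence $\mathbb EZ\ge c$ by (13).

For a pair $z$ and $y=z+t$, let $k=\min(n,\lceil-\log|t_1|\rceil)$ and $j=n-k$. After time $k$ the increments of the two paths are independent. Also $e^k|t_1|\le e$, so at most $Ce^j$ values of $t_1$ correspond to a given $k$, and $\int_0^k(1-\kappa)\le e$.

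Given $\bar\Phi_k(y)=v$, the part of $E_y$ concerning $[k,n]$ has probability at most
$$
C(1+j)^{-3/2}e^{-\lambda^2j/2+\lambda v}\,w\,\mathbf 1\{w\ge\psi_n(k)\},\qquad w=\ell(k)-v. \tag{14}
$$
For $j\ge1$ this follows from Girsanov's theorem and the formula for a bridge to stay below the line $\ell$. For $j=0$ it is immediate.

*Step 2: pairs with $r'(t')\le\frac1{10}$.* Let $\varrho=\operatorname{Cov}(\Phi_k(z),\Phi_k(y))$, so that $-k\le\varrho\le k/10$. Apply (14) to both paths, and tilt by $\exp(\lambda\bar\Phi_k(z)+\lambda\bar\Phi_k(y))$, whose expectation is $e^{-\lambda^2k+\lambda^2\varrho}$. Under the tilted measure, both values of $\bar\Phi_k$ have mean $\lambda\varrho$ and variance $k$. The two factors $w$ therefore contribute at most $Cm^2(1+k)^2$. Using $(1+j)(1+k)\ge n$, $\lambda^2\le3$ and (13), we obtain
$$
\mathbb P(E_z\cap E_y)\le C|T|^{-2}(1+k)^5e^{0.3k}.
$$
At most $C|T|^2e^{-k}$ pairs have a given $k$. These pairs thus contribute at most $C$ to $\mathbb EZ^2$.

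*Step 3: pairs with $r'=r'(t')>\frac1{10}$.* Condition on the whole path at $z$, and suppose that it belongs to $E_z$. Then $\Phi_k(y)$ is Gaussian, with mean $r'\int_0^k\kappa\,d\Phi(z)$ and variance
$$
k-r'^2\int_0^k\kappa^2\le2k(1-r')+C.
$$
The function $\kappa$ is nonnegative and nonincreasing, and $\bar\Phi(z)\le\ell$. Integration by parts therefore gives
$$
\int_0^k\kappa\,d\bar\Phi(z)\le\kappa(0)\ell(0)+\int_0^k\kappa\,d\ell\le\ell(k)+C.
$$
Hence $w=\ell(k)-\bar\Phi_k(y)$ has conditional mean at least $\lambda k(1-r')-C$. The conditional expectation of $e^{-\lambda w/2}$ is then at most $Ce^{-\lambda^2k(1-r')/4}$.

On $\{w\ge\psi_n(k)\}$ we have $we^{-\lambda w}\le Ce^{-\psi_n(k)/4}e^{-\lambda w/2}$. Also $\lambda\ell(k)\le C+mj/(20n)$. So (14) and (7) give
$$
\mathbb P(E_y\mid E_z)\le C(1+j)^{-3/2}e^{-j-0.95mj/n}\,\varpi^{-j/n}\,e^{-\psi_n(k)/4}\,e^{-k(1-r')/4}.
$$
Summing over $y$ gives at most
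$$
C\sum_{k\le n}(1+j)^{-3/2}e^{-0.95mj/n}\,\varpi^{-j/n}\,e^{-\psi_n(k)/4}F_k,\qquad F_k=\sum_{t':\,r'(t')>1/10}e^{-k(1-r'(t'))/4}. \tag{15}
$$

*Step 4: bounding (15).* Every term of $F_k$ has $|r_i(t_i)|>\frac1{10}$ for all $i\ge2$.

Suppose first that $k\ge n/20$. Then
$$
\frac{k(1-r')}4\ge\frac1{160d}\sum_{i\ge2}N(1-|r_i(t_i)|).
$$
Our choice of $\epsilon$ allows Lemma 2(b) to be used with $A=320d$, so $F_k\le C$. By (8), these values of $k$ contribute at most $C\sum_j(1+j)^Ce^{-cj^{1/4}}\le C$.

Suppose next that $k<n/20$. In a non-critical direction, Lemma 1(b) leaves at most $CQ_i$ choices of $t_i$. In a critical direction, Lemma 1(c) forces $|t_i|\le Ce^{-n_i/10}$, leaving at most $CQ_ie^{0.9n_i}$ choices. Thus $F_k\le CQ'e^{0.9m}$. On the other hand, $0.95j/n\ge0.9$, and (8) gives
$$
(1+j)^{-3/2}\varpi^{-j/n}\le Cn^{-3/2}\varpi^{-1}(1+k)^C\le C(1+k)^C/Q'.
$$
These values of $k$ also contribute at most $C$.

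We have shown that $\mathbb EZ^2\le C+C\,\mathbb EZ$. By the Cauchy–Schwarz inequality,
$$
\mathbb P\big(\max_T\Phi_n\ge\lambda n-1\big)\ge\mathbb P(Z\ge1)\ge c, \tag{16}
$$
uniformly in $n\in[N/2,N]$.

*Step 5: comparison with $G$.* Let $2\le q\le N/4$ and take $n=\lfloor n_1-q-C_0-1\rfloor$, which is at least $N/2$ for large $N$. Compress the first coordinate of $T$ by the factor $e^{-q}$. Place $\lfloor e^q/3\rfloor$ translates of the result in $[0,\frac12]^d$, separated by at least $e^{-q}$ in direction $1$. Let $\tilde\Phi$ consist of independent copies of $\Phi_n$ on these translates.

For two points at displacement $t$, the covariance of $\sqrt{n_1}\,G$ minus that of $\tilde\Phi$ has the form $b\,r'(t')$. There are three cases.

* If $t_1=0$, then $b=n_1-n$.
* If the points lie in different translates, then $|b|\le q+C_0$ by Lemma 1(c).
* Otherwise $|b|\le q+C_0+1$. This follows from Lemma 1(c) and the identity $\int_0^n(1-e^sv)_+\,ds=-\log v-1+v$, applied with $v=e^q|t_1|\in[e^{-n},1]$.

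In every case $b\,r'\le n_1-n$, with equality at $t=0$. By Slepian's inequality, $\sqrt{n_1}\,M^-$ stochastically dominates $\max\tilde\Phi+\sqrt{n_1-n}\,\zeta$, where $\zeta$ is an independent standard Gaussian variable. Using (16) on each translate,
$$
\mathbb P\big(\sqrt{n_1}\,M^-<\lambda n-1-q\big)\le(1-c)^{\lfloor e^q/3\rfloor}+\Psi\big(q/\sqrt{n_1-n}\big)\le Ce^{-cq}.
$$
Finally, $\lambda n-1-q>0$, and (7) gives $(\lambda n-1-q)^2/(2n_1)\ge\Lambda-Cq$. ∎

### A.7 Proof of Theorem 1

For $\alpha\le\beta$, the mean-square derivative $X_\alpha$ exists, and its spectral measure has a finite moment of order $\gamma/2$. Hence $\mathbb E(X_\alpha(z)-X_\alpha(z'))^2\le C|z-z'|^{\gamma/2}$. Gaussianity and Kolmogorov's criterion provide a continuous modification of $X_\alpha$. If $\alpha+e_i\le\beta$, then
$$
X_\alpha(z+se_i)-X_\alpha(z)=\int_0^sX_{\alpha+e_i}(z+ve_i)\,dv
$$
almost surely for all rational $z$ and $s$, and by continuity for all $z$ and $s$. This gives the $C^\beta$ modification.

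Since $M^-\le M\le M^+$, Propositions 1–3 imply (3). For large $N$ we have $|M-\sqrt{2\Lambda}|\le|M^2-2\Lambda|/\sqrt{2\Lambda}$, so (3) gives $\operatorname{Var}M\le C/N$. For bounded $N$, the same bound follows from $\mathbb EM^2\le C$.

For the reverse bound we use Chernozhukov et al. (2014, Corollary 2.1). It states that the supremum $M$ of the absolute value of a bounded, separable, centred Gaussian process with unit variance satisfies
$$
\sup_b\mathbb P(|M-b|\le s)\le4s(\mathbb EM+1).
$$
By (3), $\mathbb EM\le C\sqrt N$. Taking $s=c/\sqrt N$ with $c$ small gives $\operatorname{Var}M\ge s^2/2$. ∎

### A.8 Proof of Corollary 1

We may fix the set of directions in which $h_i=1$. Let $\mathcal H_k$ be the set of such steps with $k\le N<k+1$.

In one variable, two differences with steps $h'\le h$ differ by an increment of variance $v(h-h')\le C(1-h'/h)^\gamma v(h)$. Changing one factor of the tensor product at a time, and using Lemma 2(a), we obtain
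$$
\|G_h(z)-G_{h'}(z')\|_{L^2}\le C\Big(\sum_i|n_i-n_i'|+e^k|z-z'|\Big)^{\gamma/2},\qquad h,h'\in\mathcal H_k,
$$
where $n_i'=\log(e/h_i')$.

Consider the field $G_h(z)-G_{h'}(z)$, indexed by $z\in I$ and by pairs in $\mathcal H_k$ with $\sum_i|n_i-n_i'|\le k^{-4/\gamma}$. Its standard deviations are at most $Ck^{-2}$, and its covering numbers satisfy $\log\mathcal N(s)\le C(k+\log(1/s))$ for $s\le1$. By Dudley's bound, its expected supremum is at most $Ck^{-3/2}$. By the Borell–TIS inequality, for large $k$ its absolute value exceeds $1/k$ somewhere with probability at most $2e^{-ck^2}$.

Choose a net of $\mathcal H_k$ with mesh $k^{-4/\gamma}$ in the coordinates $(n_i)$ and at most $Ck^C$ points. By Propositions 1–3, outside an event of probability $Ck^{-2}$, both $(M^-)^2$ and $(M^+)^2$ equal $2k+O(\log k)$ at every net point.

By the Borel–Cantelli lemma, almost surely neither exceptional event occurs for large $k$. Each $h\in\mathcal H_k$ then has a net point $h'$ with
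$$
M^-(h')-1/k\le M(h)\le M^+(h')+1/k,
$$
so $M(h)^2=2N+O(\log N)$. For bounded $N$, the variable $M(h)$ is bounded uniformly in $h$, because $\partial^\beta X$ is bounded on $I$ and $\tau$ is bounded below. ∎

### A.9 Proof of Corollary 2

After a linear change of the functionals and the data, we may assume that the $\zeta_j=\mathcal L_jX$ are independent standard Gaussian variables. Write $X=X_0+\sum_j\zeta_j\phi_j$, where $\phi_j=\mathbb E[\zeta_jX]\in C^\beta(I)$ and $X_0$ is independent of $\zeta$. Define
$$
U_s=X_0+\sum_j(y_j+s\zeta_j)\phi_j ,
$$
so that $U_0$ has the law of $U$.

For $s\in\{-\frac12,\frac12,1\}$, the law of $y+s\zeta$ has a square-integrable density with respect to that of $\zeta$. Hence $\mathbb P(U_s\in E)\le C\,\mathbb P(X\in E)^{1/2}$ for every measurable $E$. Both (3) and Corollary 1 therefore hold for these three processes.

Let $M_s$ be the standardised modulus of $U_s$. It is a convex function of $s$, so
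$$
2M_{1/2}-M_1\le M_0\le\tfrac12(M_{1/2}+M_{-1/2}).
$$
For $b\ge0$, let $D$ be the largest of the three values $|M_s-b|$, $s\in\{-\frac12,\frac12,1\}$. Then $|M_0-b|\le3D$, and so
$$
|M_0^2-b^2|\le15D\max(b,D)\le15\max_{s\in\{-1/2,\,1/2,\,1\}}|M_s^2-b^2| .
$$
Taking $b^2=2\max(\Lambda,0)$, and noting that $\Lambda\ge-C$, gives (3) for $U$. Taking $b^2=2N$ gives Corollary 1 for $U$. ∎
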